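\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A square-root order barrier for discrete Leibniz formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exact Leibniz formula is known for certain three-term scale derivatives taken together with their complex conjugates. These operators are only first order accurate. We study the accuracy that is compatible with a finite Leibniz formula when the operators use $2N+1$ equally spaced samples and the correction terms may involve their iterates. For two operators of order $p$, we prove that $N\geq\frac{3}{16}(p-1)^2$ is necessary, and we construct a conjugate pair with $N=p\lceil p/2\rceil$. The best order of a pair therefore grows like $\sqrt N$. In comparison, the best order is $1$ for a single operator and, when $N\geq2$, it is $2N-2$ for three or more. The lower bound relies on the geometry of algebraic embeddings of the punctured line in the plane.
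\end{abstract}

\maketitle

\section{Introduction}

Discrete versions of the calculus of variations replace the velocity by a difference quotient, and in doing so they lose the product rule. Kato, Sakamoto and So \cite{KSS} proved that no nontrivial local and translation invariant operator satisfies the uncorrected rule, even if the product is modified in a local and translation invariant way. Ranocha \cite{Ran} showed that the rule with averaged factors, which holds for second order central differences, does not extend to higher orders. Another approach is to look for an exact formula whose correction terms are built from the discrete derivative itself. Cresson \cite{Cre} found one for his complex scale derivative and used it to derive Euler-Lagrange equations. Ryckelynck and Smoch \cite{RS} then considered the general operators
\begin{equation}
\Box_\varepsilon f(t)=\frac1\varepsilon\sum_{\ell=-N}^N\gamma_\ell f(t+\ell\varepsilon)\chi_{-\ell}(t),\qquad t\in[a,b],
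\label{box}
\end{equation}
where $\chi_{-\ell}$ discards the samples lying outside $[a,b]$. When $N=1$, $\sum\gamma_\ell=0$ and $\gamma_{-1},\gamma_1$ are linearly independent over $\mathbb{R}$, they proved \cite[Theorem 3.1]{RS} that
\begin{equation}
\begin{split}
\Box_\varepsilon(fg)=f\,\Box_\varepsilon g+g\,\Box_\varepsilon f+\varepsilon\big(&d_1\Box_\varepsilon f\,\Box_\varepsilon g+d_2\overline\Box_\varepsilon f\,\Box_\varepsilon g\\
&+d_3\Box_\varepsilon f\,\overline\Box_\varepsilon g+d_4\overline\Box_\varepsilon f\,\overline\Box_\varepsilon g\big)
\end{split}
\label{RSformula}
\end{equation}
for explicit constants $d_1,\dots,d_4$. Here $\overline\Box_\varepsilon$ has the conjugate coefficients. These operators approximate the derivative to first order at best, whereas (\ref{box}) can reach the order $2N$.

Our purpose is to find out how far (\ref{RSformula}) can be pushed towards higher orders. We call $k$ operators a Leibniz family if each of them satisfies a finite formula of this kind, whose correction terms involve only these $k$ operators and their compositions. Compositions cannot be avoided beyond the first order (Remark \ref{length}). Let $p_k(N)$ be the largest $p$ for which there is a Leibniz family of $k$ operators (\ref{box}), all of order $p$. We prove that
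\begin{gather*}
p_1(N)=1,\qquad \sqrt{2N}-\frac32<p_2(N)\leq1+4\sqrt{N/3},\\
p_k(N)=2N-2\quad\mbox{for }k\geq3\mbox{ and }N\geq2.
\end{gather*}
The lower estimate of $p_2(N)$ comes from an operator and its conjugate, as in (\ref{RSformula}). So that formula has analogues of every order, but the stencil must grow quadratically with the order. For small $\varepsilon$, all our formulas hold on the whole of $[a,b]$, with the characteristic functions included.

The upper estimate of $p_2(N)$ is the main result. The symbols of a two-sided Leibniz pair define a closed embedding of $\C^\star$ in $\C^2$, and (\ref{RSformula}) is the case of a hyperbola. Such embeddings have been classified under additional hypotheses in \cite{BZ,CKR}. We do not use these lists. Instead, we deduce from a theorem of Koras, Palka and Russell \cite{KPR} that every embedding has a coordinate with few monomials, and this is enough. To our knowledge, the link between Leibniz formulas and these curves is new.

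In Section 2, we define the order and the Leibniz families. In Section 3, we characterize these families by their symbols. In Section 4, we construct pairs of arbitrary order and settle the cases $k=1$ and $k\geq3$. In Section 5, we study the plane curve attached to a pair. In Section 6, we prove the barrier.

\section{Notation and framework}

For $f:[a,b]\to\C$ and $\ell\in\Z$, we set $E_\ell f(t)=f(t+\ell\varepsilon)$ if $t+\ell\varepsilon\in[a,b]$, and $E_\ell f(t)=0$ otherwise. For a Laurent polynomial $\phi=\sum\phi_\ell z^\ell$, we set $T(\phi)=\sum\phi_\ell E_\ell$. The \emph{exponents} of $\phi$ are the $\ell$ such that $\phi_\ell\neq0$, and $\tau(\phi)$ is the number of nonzero exponents.

The operator (\ref{box}) is $\varepsilon^{-1}T(\gamma)$, where $\gamma=\sum\gamma_\ell z^\ell$ is its \emph{symbol}. As in \cite{RS}, $\mathcal{O}_{N,\varepsilon}$ denotes the space of these operators, with complex coefficients $\gamma_\ell$ independent of $\varepsilon$, and $\Box_{-\varepsilon}$ is the operator with symbol $\gamma(1/z)$.

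\begin{definition}
An operator, or its symbol, has order $p$ if $\gamma(e^h)=h+O(h^{p+1})$ as $h\to0$. A family has order $p$ if each of its members does. The operators of order $1$ form the subset $\tilde{\mathcal{O}}_{N,\varepsilon}$ of $\mathcal{O}_{N,\varepsilon}$.
\end{definition}

\begin{remark}\rm
The order is the rate at which the discrete Euler-Lagrange equations of \cite{RS} approach the classical ones on smooth curves. For a quadratic lagrangian with smooth coefficients, their left hand side is
\[
\Box_{-\varepsilon}(P\Box_\varepsilon\mathbf{x}-R\mathbf{x}+J_1)+R\Box_\varepsilon\mathbf{x}+Q\mathbf{x}+J_2 .
\]
If $\Box_\varepsilon$ has order $p$, Taylor's formula shows that this differs from its limit by $O(\varepsilon^p)$, locally uniformly in $]a,b[$. The choice $\mathbf{x}=0$, $J_1=e^{-t}$ gives the converse. Convergence of the solutions is a separate question \cite{RS2}, which we do not consider.
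\end{remark}

Let $\Box^1_\varepsilon,\dots,\Box^k_\varepsilon\in\tilde{\mathcal{O}}_{N,\varepsilon}$, not necessarily distinct, have symbols $\gamma^1,\dots,\gamma^k$. For a word $w$ of length $|w|$ in the letters $1,\dots,k$, we write $\Box^w_\varepsilon$ for the corresponding composition of operators and $\gamma^w$ for the corresponding product of symbols.

\begin{definition}
These operators form a Leibniz family if there are constants $d^j_{w,w'}$, independent of $\varepsilon$ and indexed by finitely many pairs of nonempty words, such that
\begin{equation}
\Box^j_\varepsilon(fg)=f\,\Box^j_\varepsilon g+g\,\Box^j_\varepsilon f+\sum_{w,w'}d^j_{w,w'}\,\varepsilon^{|w|+|w'|-1}\,\Box^w_\varepsilon f\;\Box^{w'}_\varepsilon g
\label{Leibniz}
\end{equation}
on $[a,b]$, for $1\leq j\leq k$, all functions $f,g$ and all small enough $\varepsilon$.
\end{definition}

We shall often use the following classical estimate for exponential sums.

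\begin{lemma}
Let $\phi$ be a nonconstant Laurent polynomial and $F$ a polynomial of degree at most $m$, where $m\geq0$. If $\phi(e^h)=F(h)+O(h^{p+1})$, then $p+1\leq m+\tau(\phi)$.
\label{zero}
\end{lemma}

\begin{proof}
Otherwise, differentiation at $h=0$ gives $\sum_{\ell\neq0}\phi_\ell\ell^s=0$ for $m+1\leq s\leq m+\tau(\phi)$. This Vandermonde system forces $\phi$ to be constant.
\end{proof}

\section{Leibniz formulas for operators in $\tilde{\mathcal{O}}_{N,\varepsilon}$}

Because of the characteristic functions, the operators (\ref{box}) do not commute in general. On a grid $(t+\varepsilon\Z)\cap[a,b]$ with $n$ points, $T(\phi)$ acts as the Toeplitz matrix $T_n(\phi)=(\phi_{s-r})_{0\leq r,s<n}$. The next lemma deals with the endpoints. It is not needed for the lower bound of Section 6.

\begin{lemma}
Suppose that $\gamma^1,\dots,\gamma^k$ generate the algebra $\C[z,z^{-1}]$. For every Laurent polynomial $\phi$, there is a noncommutative polynomial $\Phi$ such that $T_n(\phi)=\Phi(T_n(\gamma^1),\dots,T_n(\gamma^k))$ for all large $n$.
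\label{toeplitz}
\end{lemma}

\begin{proof}
Let $H\subset\C^\N$ be the space of finitely supported sequences, and $\mathcal{F}$ the algebra of finitely supported $\N\times\N$ matrices. We set $\check\phi(z)=\phi(1/z)$, so that $T_\infty(\check\phi)$ is the transpose of $T_\infty(\phi)$. To a noncommutative polynomial $\Phi$ we attach its symbol $\phi=\Phi(\gamma^1,\dots,\gamma^k)$ and the two elements of $\mathcal{F}$
\begin{align*}
K_\Phi&=\Phi(T_\infty(\gamma^1),\dots,T_\infty(\gamma^k))-T_\infty(\phi),\\
\check K_\Phi&=\Phi(T_\infty(\check\gamma^1),\dots,T_\infty(\check\gamma^k))-T_\infty(\check\phi).
\end{align*}
All the matrices are banded. So for large $n$, as in Widom's product formula \cite{Wid}, the matrix $\Phi(T_n(\gamma^1),\dots,T_n(\gamma^k))-T_n(\phi)$ consists of $K_\Phi$ in the upper left corner and of $\check K_\Phi$, with reversed indices, in the lower right corner. It is therefore enough to prove that the algebra
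\[
\mathcal{I}=\{(K_\Phi,\check K_\Phi):\ \Phi\mbox{ has symbol }0\}
\]
is equal to $\mathcal{F}\times\mathcal{F}$. Let $\mathcal{A}$ be the unital algebra generated by the $T_\infty(\gamma^j)$, and let $\check{\mathcal{A}}$ be its transpose.

\emph{Step 1: $H$ is a simple $\mathcal{A}$-module.} The degree of a nonzero $x\in H$ is the index of its last nonzero entry. Some $\gamma^j$ has a negative exponent, and then $T_\infty(\gamma^j)$ strictly raises degrees. So a nonzero submodule $H'$ contains vectors of arbitrarily large degree. Moreover, $\mathcal{A}$ contains an element of $T_\infty(z^{-1})+\mathcal{F}$, which raises large degrees by exactly one. Hence $H'$ has finite codimension.

Its annihilator $Z\subset\C^\N$ is finite dimensional and stable under $\check{\mathcal{A}}$. The same degree argument, applied to $\check{\mathcal{A}}$, gives $Z\cap H=0$. The commutators of $\check{\mathcal{A}}$ lie in $\mathcal{F}$, so they map $Z$ into $Z\cap H=0$. If $Z\neq0$, it follows that $\check{\mathcal{A}}$ has a common eigenvector $x\in Z$, and $x\notin H$. Using an element of $\check{\mathcal{A}}$ in $T_\infty(z)+\mathcal{F}$, we may normalize $x$ so that $x_r=\lambda^r$ for large $r$, with $\lambda\neq0$.

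Choose $\psi$ among the $\check\gamma^j$ with lowest exponent $-\ell<0$. Large indices show that the eigenvalue of $T_\infty(\psi)$ on $x$ is $\psi(\lambda)$. Extend $x$ by zero to $\Z$ and put $y_r=x_r-\lambda^r$. Then
\[
\sum_s\psi_sy_{r+s}=\psi(\lambda)y_r\qquad\mbox{for all }r\geq0.
\]
The last nonzero entry of $y$ has an index $r_0\geq-1$, and this equation fails at $r=r_0+\ell$. Hence $Z=0$ and $H'=H$. By symmetry, $H$ is also a simple $\check{\mathcal{A}}$-module.

\emph{Step 2: for every nonzero $K\in\mathcal{F}$, both $\mathcal{A}K\mathcal{A}$ and $\check{\mathcal{A}}K\check{\mathcal{A}}$ span $\mathcal{F}$.} A simple module of countable dimension over $\C$ has only scalar endomorphisms. By Jacobson's density theorem, each of $\mathcal{A}$ and $\check{\mathcal{A}}$ can therefore send any finite independent family of $H$ to arbitrary vectors of $H$. Write $K=\sum x^{(s)}\otimes y^{(s)}$, where the $x^{(s)}$ are independent and so are the $y^{(s)}$. Multiplying on the left and on the right, we obtain every matrix $x\otimes y$ with $x,y\in H$.

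\emph{Step 3: the two corners are independent.} Let $\Phi$ be the commutator of two polynomials with symbols $z$ and $z^{-1}$. The commutator $[T_\infty(z),T_\infty(z^{-1})]$ is a projection of rank one, and the commutator of a banded matrix with an element of $\mathcal{F}$ has trace zero. Thus
\begin{equation}
\tr K_\Phi=1,\qquad\tr\check K_\Phi=-1.
\label{traces}
\end{equation}
By Step 2, both projections of $\mathcal{I}$ on $\mathcal{F}$ are onto. If one of them is not injective, Step 2 shows that $\mathcal{I}$ contains $\mathcal{F}\times0$ or $0\times\mathcal{F}$, and then $\mathcal{I}=\mathcal{F}\times\mathcal{F}$. Otherwise, $\mathcal{I}$ is the graph of an automorphism $\sigma$ of $\mathcal{F}$. The form $\tr\circ\,\sigma$ vanishes on commutators, so it equals $c\tr$ for some constant $c$. This constant is the trace of an idempotent, hence $c\geq0$. But (\ref{traces}) gives $c=-1$, a contradiction.
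\end{proof}

We denote by $A=\C[\gamma^1,\dots,\gamma^k]$ the algebra generated by the symbols of a family, and by $S\subset\Z$ the additive monoid generated by all their exponents.

\begin{theorem}
Let $\Box^1_\varepsilon,\dots,\Box^k_\varepsilon\in\tilde{\mathcal{O}}_{N,\varepsilon}$. There is equivalence between:
\begin{enumerate}
\item[(a)] These operators form a Leibniz family.
\item[(b)] For some $\varepsilon>0$, formulas of the shape (\ref{Leibniz}) hold for functions on $\mathbb{R}$, the characteristic functions being omitted.
\item[(c)] $A$ is the linear span of the monomials $z^\ell$, $\ell\in S$.
\end{enumerate}
\label{criterion}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. For small $\varepsilon$, no sample is discarded when (\ref{Leibniz}) is evaluated at the midpoint of $[a,b]$. We conclude by translation.

$(b)\Rightarrow(c)$. We evaluate (\ref{Leibniz}) at $t=0$ on functions such that $f(r\varepsilon)=z^r$ and $g(r\varepsilon)=y^r$ for $r\in\Z$. This gives
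\begin{equation}
\sum_\ell\gamma^j_\ell z^\ell y^\ell=\gamma^j(y)+\gamma^j(z)+\sum_{w,w'}d^j_{w,w'}\gamma^w(z)\gamma^{w'}(y).
\label{coproduct}
\end{equation}
The coefficient of $y^\ell$ shows that $z^\ell\in A$ whenever $\gamma^j_\ell\neq0$, which is $(c)$.

$(c)\Rightarrow(a)$. Since $E_\ell(fg)=E_\ell f\,E_\ell g$ and $\gamma^j(1)=0$, we have
\begin{equation}
\Box^j_\varepsilon(fg)=f\,\Box^j_\varepsilon g+g\,\Box^j_\varepsilon f+\frac1\varepsilon\sum_\ell\gamma^j_\ell\,(E_\ell f-f)(E_\ell g-g).
\label{shifts}
\end{equation}
It suffices to write each $E_\ell-I$, $\ell\in S$, as a noncommutative polynomial in the $T(\gamma^j)$ which is independent of $\varepsilon$ and has symbol $z^\ell-1$. Such a polynomial has no constant term, as one sees by setting $z=1$.

If $S\subset\N$, this follows from $(c)$, since $T$ is multiplicative on $\C[z]$. The case $S\subset-\N$ is the same. Otherwise $S=q\Z$ for some $q\geq1$, and we apply Lemma \ref{toeplitz} in the variable $z^q$, on the grids of step $q\varepsilon$.
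\end{proof}

\begin{remark}\rm
Suppose that the family has order $p$ and that the words in (\ref{Leibniz}) have length at most $m$. By (\ref{coproduct}), some $z^\ell$ with $\ell\neq0$ is a polynomial of degree at most $m$ in the symbols. Lemma \ref{zero} then gives $p\leq m$. In particular, (\ref{RSformula}) itself cannot hold for an operator of order $2$, whatever $N$ is.
\label{length}
\end{remark}

\begin{remark}\rm
If all exponents are multiples of an integer $q\neq0$, we may write $\gamma^j(z)=\hat\gamma^j(z^q)/q$. Passing to the $\hat\gamma^j$ preserves the order and property $(c)$, and does not increase $N$. When bounding the order, we may therefore assume that $S=\Z$, or that $S\subset\N$ and $S$ contains all large integers. When $S=\Z$, the choice $q=-1$ also allows us to exchange $z$ and $1/z$.
\label{reduction}
\end{remark}

\section{Leibniz families of high order}

For $0\leq s\leq p$, there is a unique symbol of order $p$ with exponents in $[-s,p-s]$. It is the product of $z^{-s}$ and of the Taylor polynomial of degree $p$ of $z^s\log z$ at $z=1$, and it has real coefficients. We denote it by $u_p$ when $s=\lfloor p/2\rfloor$. Lemma \ref{zero} with $m=1$ shows that every nonzero integer in $[-\lfloor p/2\rfloor,\lceil p/2\rceil]$ is an exponent of $u_p$.

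\begin{theorem}
Let $p\geq2$ and $N=p\lceil p/2\rceil$. The operator $\Box_\varepsilon$ with symbol
\begin{equation}
\gamma=u_p+iv_p,\qquad v_p=z-\sum_{s=0}^p\frac{u_p^s}{s!},
\label{example}
\end{equation}
lies in $\tilde{\mathcal{O}}_{N,\varepsilon}$, has order $p$, and forms a Leibniz family with $\overline\Box_\varepsilon$.
\label{construction}
\end{theorem}

\begin{proof}
The exponents of $\gamma$ lie in $[-N,N]$. Since $u_p(e^h)=h+O(h^{p+1})$, we have $v_p(e^h)=O(h^{p+1})$. So both $u_p+iv_p$ and $u_p-iv_p$ have order $p$. They generate $A=\C[u_p,v_p]=\C[u_p,z]$. If $-s<0$ is the lowest exponent of $u_p$, then $z^{s-1}u_p$ is a nonzero multiple of $z^{-1}$ plus a polynomial in $z$. Hence $A=\C[z,z^{-1}]$, and Theorem \ref{criterion} applies.
\end{proof}

For instance, $p=2$ gives the central difference corrected by an imaginary fourth difference:
\begin{equation}
\gamma=\frac{z-z^{-1}}2-i\,\frac{(z-1)^4}{8z^2},\qquad z^{\pm1}=1\pm u_2+\frac12u_2^2+v_2.
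\label{ordertwo}
\end{equation}
Away from the endpoints, its Leibniz formula is obtained by substituting the second identity and its square in (\ref{shifts}).

We now turn to families with other numbers of operators, and to the pair which occurs in the discrete Euler-Lagrange equations.

\begin{proposition}
\begin{enumerate}
\item[(a)] The only Leibniz families with one member have the symbols $(z^\ell-1)/\ell$, $\ell\neq0$. Thus $p_1(N)=1$.
\item[(b)] If $k\geq3$ and $N\geq2$, then $p_k(N)=2N-2$.
\item[(c)] A Leibniz family of the form $(\Box_\varepsilon,-\Box_{-\varepsilon})$ may have order $2$, but never has order $3$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(a)$. Let $\ell$ be an exponent of $\gamma$ of largest modulus. By Theorem \ref{criterion}, $z^\ell$ is a polynomial in $\gamma$, and comparison of the poles shows that this polynomial has degree one. So $\gamma=(z^\ell-1)/\ell$. This symbol satisfies the criterion and does not have order $2$.

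For the other two statements, we call a Laurent polynomial even or odd according to its behaviour under $z\mapsto1/z$. We claim that \emph{if an odd $\phi$ and an even $\psi$ generate $\C[z,z^{-1}]$, then $\phi$ is a scalar multiple of $z-z^{-1}$}. Indeed, the odd element $z-z^{-1}$ lies in $\phi\,\C[\phi^2,\psi]$, so $\phi$ divides it. Conversely, $\phi$ vanishes at $\pm1$. Hence $\phi=cz^s(z-z^{-1})$, and $s=0$ by oddness.

$(b)$. Let $u=u_{2N}$ and $v=(z-1)^{2N-1}z^{-N}$. The symbols $u$, $u+v$, $u+zv$ have order $2N-2$ and exponents in $[-N,N]$. The map $(u,v,zv):\C^\star\to\C^3$ is finite, because $u$ has poles at $0$ and $\infty$. It is an injective immersion, because $z=zv/v$ away from the only zero $z=1$ of $v$, and $u'(1)=1$. So it is a closed embedding, that is, $A=\C[z,z^{-1}]$. Thus $p_k(N)\geq2N-2$.

Now consider a Leibniz family of order $2N-1$ in $\tilde{\mathcal{O}}_{N,\varepsilon}$. Its symbols are of the form $u+c(z-1)^{2N}z^{-N}$. Each has at least $2N-1$ nonzero exponents by Lemma \ref{zero}, so $S=\Z$. Therefore $u$, which is odd by uniqueness, and the even element $(z-1)^{2N}z^{-N}$ generate $\C[z,z^{-1}]$. Since $N\geq2$ is an exponent of $u$, this contradicts the claim.

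$(c)$. The symbols are $\gamma(z)$ and $-\gamma(1/z)$, and we may assume that $S=\Z$. By the claim, their mean, which is the odd part of $\gamma$, equals $(z-z^{-1})/2$. This does not have order $3$. The order $2$ is reached by (\ref{ordertwo}), for which $-\Box_{-\varepsilon}=\overline\Box_\varepsilon$.
\end{proof}

\begin{remark}\rm
Statement $(a)$ is a form of the well-known fact that the polynomial formal group laws over $\C$ are the laws $x+y+cxy$.
\end{remark}

\section{The plane curve of a Leibniz pair}

From now on we fix a Leibniz pair of order $p$ in $\tilde{\mathcal{O}}_{N,\varepsilon}$, reduced as in Remark \ref{reduction}. We set $u=\gamma^1$ and $v=\gamma^2-\gamma^1$. The homomorphism
\[
\pi:\C[U,V]\to A,\qquad\pi W=W(u,v),
\]
is onto, so $A$ is the coordinate ring of a closed curve $C\subset\C^2$. Since the pair has order $p$, every $W$ satisfies
\begin{equation}
(\pi W)(e^h)=W(h,0)+O(h^{p+1}).
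\label{contact}
\end{equation}
We write $\nu_0(W)$ and $\nu_\infty(W)$ for the orders of the poles of $\pi W$ at $0$ and $\infty$, with the value $0$ when there is no pole. We also write $\tau(W)=\tau(\pi W)$, so that $\tau\leq\nu_0+\nu_\infty$.

\begin{definition}
A polynomial $X$ is a coordinate if $\C[X,Y]=\C[U,V]$ for some $Y$. Such a $Y$ is a partner of $X$.
\end{definition}

If $Y$ is one partner of $X$, the others are the polynomials $cY+g(X)$ with $c\in\C^\star$. We use three published results.

\medskip
\noindent\textbf{(F1)} (Jung \cite{Jung}.) The polynomial automorphisms of $\C^2$ are generated by the affine ones and the triangular ones.

\medskip
\noindent\textbf{(F2)} (Abhyankar and Moh \cite{AM}, Suzuki \cite{Suz}, Zaidenberg and Lin \cite{ZL}.) A closed curve in $\C^2$ isomorphic to $\C$ is the zero set of a coordinate. An irreducible closed curve homeomorphic to $\C$ has an equation $X^{n'}=Y^n$, where $X,Y$ are partners and $1\leq n<n'$ are coprime.

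\medskip
\noindent\textbf{(F3)} (Koras, Palka and Russell \cite[Theorem 1.3, Lemmas 2.6 and 2.7]{KPR}.) Let $C\simeq\C^\star$ be closed in $\C^2$. Suppose that every closed curve isomorphic to $\C$ meets $C$ at least twice in $\C^2$, counting multiplicities. Then, in suitable coordinates, the closure of $C$ in $\mathbb{P}^2$ has two distinct points at infinity. The Hamburger-Noether pairs of the two branches, relative to the line at infinity, begin respectively with
\[
(c,c),\ (c,\rho)\quad\mbox{where }\rho<c,\qquad\mbox{and}\qquad(\tilde c,\tilde c),\ (\tilde c,\tilde c).
\]
Moreover, for some integer $\Gamma$ with $2\leq\Gamma\leq5$, the sums over all the pairs $(c_\alpha,\rho_\alpha)$ of both branches satisfy
\begin{equation}
\sum_\alpha\rho_\alpha=2(c+\tilde c)+\Gamma,\qquad\sum_\alpha c_\alpha\rho_\alpha=(c+\tilde c)^2+\Gamma.
\label{HN}
\end{equation}

In the terms of \cite{KPR}, the type at infinity is $(1,\tilde\jmath)$ with $\tilde\jmath\geq2$, and $-\Gamma$ is the self-intersection of the curve in the minimal log resolution. We only need the following properties of the pairs. The first entry of a pair is the intersection number of the branch with the current boundary curve, and the second entry is the multiplicity of the branch. Their greatest common divisor is the first entry of the next pair. A pair with equal entries corresponds to a single blow-up.

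\begin{lemma}
After possibly exchanging $z$ and $1/z$ when $S=\Z$, there is a coordinate $X$ with $\nu_0(X)=0$ and $n=\nu_\infty(X)\geq1$ which is of one of the following types.
\begin{enumerate}
\item[(I)] $S\subset\N$ and $\pi X=z^n$. Either $n=1$, or $\nu_\infty(Y)>n$ for every partner $Y$.
\item[(II)] $S=\Z$ and $\pi X=z^n+\lambda z^{n-1}$ for some $\lambda\in\C$.
\item[(III)] $S=\Z$, and $X$ has a partner $Y$ such that $\nu_\infty(Y)=0$ and
\[
(\tau(X)-1)^2\leq5\min(n,\nu_0(Y)).
\]
\end{enumerate}
\label{sparse}
\end{lemma}

\begin{proof}
Suppose first that $S\subset\N$. Since $A$ contains all large powers of $z$, the map $(u,v):\C\to C$ is the normalization of $C$. It is a homeomorphism, and an isomorphism away from $z=0$. By (F2), there are partners such that $\pi X=\zeta^n$ and $\pi Y=\zeta^{n'}$, where $\zeta$ is an affine function of $z$. If $n=1$, an affine change of $X$ gives $\pi X=z$. If $n\geq2$, the point $\zeta=0$ is singular, so we may take $\zeta=z$ after rescaling. Since $n$ does not divide $n'$, the image of every partner $cY+g(X)$ then has the exponent $n'>n$. This is type (I).

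Suppose now that $S=\Z$, so that $C\simeq\C^\star$. No coordinate is constant on $C$, because $\C[z,z^{-1}]$ is not generated by one element. If the hypothesis of (F3) fails, then by (F2) there is a coordinate $X$ such that $\pi X$ has at most one zero in $\C^\star$, counting multiplicity. The exponents of $\pi X$ lie among two consecutive integers, and we obtain type (II).

In the remaining case we apply (F3). Let the first branch be $z=0$ and the second one $z=\infty$. After a linear change of the coordinates $X,Y$, these branches go to infinity in the directions of the $Y$-axis and of the $X$-axis respectively.

Near the first point at infinity we use the local coordinates $(1/Y,X/Y)$. The pair $(c,c)$ says that $\pi Y$ has a pole of order $c$ at $0$ and that $\pi X$ has none. We subtract a constant from $X$ so that $\pi X(0)=0$. After one blow-up the local coordinates are $(1/Y,X)$, and the pair $(c,\rho)$ says that $\pi X$ vanishes to the order $\rho$ at $0$. In the same way, $\pi X$ has a pole of order $\tilde c$ at $\infty$ and, after subtraction of a constant, $\pi Y$ vanishes there to an order at least $\tilde c$. Thus the exponents of $\pi X$ lie in $[\rho,\tilde c]$ and those of $\pi Y$ lie in $[-c,-\tilde c]$. In particular,
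\[
\rho\leq\tilde c\leq c,\qquad\tau(X)-1\leq\tilde c-\rho,\qquad\tau(Y)-1\leq c-\tilde c.
\]
Apart from the first two pairs of the first branch, every pair has a first entry at most $\tilde c$, since this entry divides $\rho$ or $\tilde c$. So (\ref{HN}) yields
\[
(c+\tilde c)^2+\Gamma-c^2-c\rho\leq\tilde c\,\big(2(c+\tilde c)+\Gamma-c-\rho\big),
\]
which can be rewritten as
\[
(c-\tilde c)(\tilde c-\rho)\leq\Gamma(\tilde c-1)\leq5\tilde c.
\]
Hence $(\tau-1)^2\leq5\tilde c$ for one of $X$ and $Y$, and $\tilde c$ is the smaller of the two pole orders. If this coordinate is $Y$, we exchange $X$ with $Y$ and $z$ with $1/z$. This is type (III).
\end{proof}

\section{The order barrier for Leibniz pairs}

The coordinate $X$ has few monomials on $C$, while $V$ has poles of order at most $N$. We connect them by a chain of coordinates, and we shall apply Lemma \ref{zero} to a well-chosen member of this chain.

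Consider the graph whose vertices are the coordinates, taken up to affine changes $W\mapsto cW+c'$, and whose edges join partners. It is connected by (F1). Let
\[
W_0=X,\ W_1,\ \dots,\ W_{J+1}
\]
be a shortest path from $X$ to $V$. Here $J\geq-1$, and $W_{J+1}$ is an affine function of $V$. Since $W_{j-1}$ and $W_{j+1}$ are both partners of $W_j$, we have
\begin{equation}
W_{j+1}=c_jW_{j-1}+f_j(W_j),\qquad c_j\in\C^\star,\quad1\leq j\leq J.
\label{chain}
\end{equation}
Each $\kappa_j=\deg f_j$ is at least $2$, for otherwise the path could be shortened. For $0\leq j\leq\max(J,0)$ we set
\[
m_j=\kappa_{j+1}\cdots\kappa_J,
\]
empty products being equal to $1$.

Among the coordinates of types (I), (II) or (III), we choose $X$ so that $J$ is minimal. Then no $\pi W_j$ with $1\leq j\leq J$ is constant. Otherwise $\pi W_{j+1}$ would generate $A$, whose field of fractions is $\C(z)$. This would force $S\subset\N$ and $\pi W_{j+1}$ to be affine in $z$, giving a coordinate of type (I) with a shorter path.

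The polynomial $W_{J+1}(h,0)$ is constant. If $J\geq0$, then $W_J=cU+g(V)$, so $W_J(h,0)$ has degree one. By (\ref{chain}) and descending induction, $W_j(h,0)$ has degree at most $m_j$. Hence (\ref{contact}) and Lemma \ref{zero} give
\begin{equation}
\tau(W_j)-1\geq p-m_j,\qquad0\leq j\leq\max(J,0).
\label{many}
\end{equation}
The next lemma goes in the opposite direction. Its proof starts with the usual multiplicativity of degrees along a reduced word of automorphisms, see \cite{FM}. A possible cancellation is then controlled by a Wronskian, as in the proof of the Mason-Stothers inequality.

\begin{lemma}
For $1\leq j\leq J$, we have $m_{j-1}\nu_0(W_j)\leq N$. We also have
\begin{equation}
m_{j-1}\,(\tau(W_j)-1)\leq2N,
\label{few}
\end{equation}
except possibly when $j=1$ and $X$ is of type (II). In that case,
\begin{equation}
(m_0-m_1)(\tau(W_1)-1)\leq2N.
\label{fewbis}
\end{equation}
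\label{growth}
\end{lemma}

\begin{proof}
We may assume that $J\geq1$. Let $\nu$ be $\nu_0$ or $\nu_\infty$. We call an index $j\in\{1,\dots,J\}$ \emph{regular} for $\nu$ if $\nu(W_{j-1})\neq\kappa_j\nu(W_j)$. For such an index, (\ref{chain}) gives
\[
\nu(W_{j+1})=\max\big(\nu(W_{j-1}),\kappa_j\nu(W_j)\big)>\nu(W_j).
\]
So all the following indices are regular too. Since $\nu(W_{J+1})\leq N$, we obtain
\begin{equation}
m_{j-1}\nu(W_j)\leq N\qquad\mbox{if $j$ is regular for $\nu$.}
\label{regular}
\end{equation}

Put $\beta=\nu_0(W_1)$, $\eta=\nu_\infty(W_1)$ and $\kappa=\kappa_1$. In type (I), $\nu_0$ vanishes identically. In the other types $\beta\geq1$, because $z^{-1}$ is a polynomial in $\pi X$ and $\pi W_1$. Then the index $1$ is regular for $\nu_0$. This proves the first assertion.

If $n\neq\kappa\eta$, the index $1$ is regular for $\nu_\infty$. Then (\ref{few}) holds for all $j$, and it implies (\ref{fewbis}). This covers type (I), where $n=1$ or $\eta>n$. It also covers type (III), where $W_1=cY+g(X)$ shows that $\eta$ is zero or a multiple of $n$.

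There remains type (II) with $n=\kappa\eta$. Write $x=\pi X$, $y=\pi W_1$, $w=\pi W_2$ and $\eta'=\nu_\infty(W_2)$. After adding a constant to $W_1$, we may assume that $f_1$ has no term of degree $\kappa-1$. With $\theta=z\,d/dz$, the relation $w=c_1x+f_1(y)$ gives
\[
c_1(\kappa x\,\theta y-y\,\theta x)=\kappa w\,\theta y-y\,\theta w-\big(\kappa f_1(y)-yf_1'(y)\big)\theta y.
\]
Let $s\geq n-1$ be the lowest exponent of $x$. The left hand side has the exponent $s-\beta$, because $\kappa\beta+s\neq0$. The polynomial $\kappa f_1(y)-yf_1'(y)$ has degree at most $\kappa-2$ in $y$. So the exponents of the right hand side are at most $\max(\eta+\eta',(\kappa-1)\eta)$. Therefore
\begin{equation}
\eta\leq\beta+1\qquad\mbox{or}\qquad\eta'\geq(\kappa-1)\eta-\beta-1.
\label{alternative}
\end{equation}

We claim that $m_{j-1}\nu_\infty(W_j)\leq N$ for $2\leq j\leq J+1$. This is clear for $j=J+1$, and it follows from (\ref{regular}) if $j$ is regular for $\nu_\infty$. Otherwise, none of the indices $1,\dots,j$ is regular, so that $\nu_\infty(W_j)\leq\eta'\leq\eta/2$. Both cases of (\ref{alternative}) then give $\eta\leq2\beta+2$. Hence
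\[
\nu_\infty(W_j)\leq\beta+1\leq\kappa\beta=\nu_0(W_2)\leq\nu_0(W_j),
\]
and the claim follows from the first assertion. This proves (\ref{few}) for $j\geq2$.

Finally, we now know that $m_1\eta'\leq N$ and $m_1\kappa\beta\leq N$. The number $(\kappa-1)(\beta+\eta-1)$ is at most $2\kappa\beta$ in the first case of (\ref{alternative}), and at most $\eta'+\kappa\beta$ in the second one. Since $m_0-m_1=(\kappa-1)m_1$ and $\tau(W_1)\leq\beta+\eta$, multiplication by $m_1$ gives (\ref{fewbis}).
\end{proof}

We can now prove the main result.

\begin{theorem}
If two operators of $\tilde{\mathcal{O}}_{N,\varepsilon}$ both have order $p$ and form a Leibniz family, then
\[
N\geq\frac3{16}(p-1)^2.
\]
Moreover, for all $N\geq1$,
\[
\sqrt{2N}-\frac32<p_2(N)\leq1+4\sqrt{N/3},
\]
and the same two estimates hold if only the pairs $(\Box_\varepsilon,\overline\Box_\varepsilon)$ are allowed.
\label{main}
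\end{theorem}

\begin{proof}
The first inequality is trivial for $p\leq3$, so let $p\geq4$ and put $q=p-1$. The last of the numbers $m_j$ is $1<q/2$. Let $j$ be the first index such that $m_j<q/2$.

\emph{Case $j=0$.} By (\ref{many}) we have $\tau(X)>2$, so $X$ is of type (III). If $J\geq0$, then $\nu_0(W_1)=\nu_0(Y)$ and $m_0\nu_0(W_1)\leq N$. The latter is clear for $J=0$ and follows from Lemma \ref{growth} for $J\geq1$. If $J=-1$, then $m_0=1$ and $n\leq N$. In all cases $m_0\min(n,\nu_0(Y))\leq N$, and (\ref{many}) gives
\[
5N\geq m_0(\tau(X)-1)^2\geq m_0(p-m_0)^2.
\]
Since $p\geq2m_0+2$, we have
\[
\frac{p-1}{p-m_0}\leq\frac{2m_0+1}{m_0+2}\leq\sqrt{m_0},
\]
the last inequality being equivalent to $m_0^3\geq1$. Hence $N\geq q^2/5\geq3q^2/16$.

\emph{Case $j\geq1$.} Put $M=m_0-m_1$ if $j=1$ and $X$ is of type (II), and $M=m_{j-1}$ otherwise. We claim that
\[
M\geq\max(q/2,\,2m_j).
\]
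When $M=m_{j-1}$, this follows from the choice of $j$ and from $\kappa_j\geq2$. In the other case $\tau(X)\leq2$, so (\ref{many}) gives $m_0\geq q>2m_1$. Thus $\kappa_1\geq3$, and the claim follows again. Now (\ref{many}) and Lemma \ref{growth} give
\[
2N\geq M(q-m_j).
\]
If $m_j\leq q/4$, the right hand side is at least $\frac q2\cdot\frac{3q}4=\frac38q^2$. If $q/4<m_j<q/2$, it is at least $2m_j(q-m_j)\geq\frac38q^2$. This proves the first inequality, and with it the upper estimate of $p_2(N)$.

For the lower estimate, let $p$ be the largest integer such that $p(p+1)\leq2N$. Then $(p+\frac32)^2>2N$ and $p\lceil p/2\rceil\leq N$. A conjugate Leibniz pair of order $p$ in $\tilde{\mathcal{O}}_{N,\varepsilon}$ is given by Theorem \ref{construction} if $p\geq2$, and by (\ref{RSformula}) if $p=1$.
\end{proof}

\begin{remark}\rm
By Theorem \ref{criterion}, the barrier remains true for Leibniz formulas without characteristic functions, as in \cite{Cre}. It also remains true if the coefficients of the correction terms may depend arbitrarily on $\varepsilon$, since property $(b)$ involves a single value of $\varepsilon$.
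\end{remark}

\begin{remark}\rm
Theorems \ref{construction} and \ref{main} determine the growth of the smallest $N$ for which a Leibniz pair of order $p$ exists, but not its constant. As $p\to\infty$, the two bounds differ by the factor $8/3$. We do not know whether the operators (\ref{example}) are optimal.
\end{remark}

\end{document}
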